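# Exact Guarantees of Cost-Effective Greedy for Budgeted Profit Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted profit maximization (BPM) asks for a seed set of cost at most $B$ that maximizes influence minus cost, $\Gamma(S)-c(S)$. Guo et al. showed that, with exact access to $\Gamma$, their greedy algorithm GEAR earns at least $\frac12\big((1-\frac1e)\Gamma(S)-c(S)\big)$ for every feasible $S$. We determine every guarantee of this form that GEAR satisfies. It always earns $\alpha\Gamma(S)-\beta c(S)$ if and only if $\alpha\le\min\{\alpha^\star,1-e^{-\beta}\}$, where $\alpha^\star\approx0.42944$ is the known ratio of greedy for submodular knapsack. Thus the factor $\frac12$ can be raised to $0.6793\ldots$ and no further. For $\beta\le0.5611$, no polynomial-time value-oracle algorithm has a better coefficient $\alpha$ on monotone submodular functions. We also find the exact budget at which GEAR retains the guarantee of unbudgeted greedy. Every feasible budget suffices precisely when $\Gamma(S)\le2c(S)$.

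We then turn to reverse reachable sets (RR-sets). On an $n$-node network, GEAR run on the usual unbiased estimator needs $\Theta(n^3)$ RR-sets in the worst case, for constant accuracy and confidence. As a result, the algorithm RAP, as specified in the manuscript of Guo et al., violates its stated guarantee with probability $1-o(1)$ on some instances. Discounting the estimator restores our guarantees, up to a factor $1-2\epsilon$ on influence, with $O(\epsilon^{-2}n\log n)$ RR-sets.

## 1 Introduction

A marketing campaign on a social network pays $c(S)$ for a seed set $S$ and receives its expected influence spread $\Gamma(S)$. The optimal profit is hard to approximate multiplicatively, so algorithms are compared with benchmarks $\alpha\Gamma(S)-\beta c(S)$. Without a budget, the trade-off is understood. Repeatedly adding the node with the best influence-to-cost ratio achieves $\alpha=1-e^{-\beta}$ for all $\beta$ at once [12], and this is optimal in the value-oracle model [2].

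Guo et al. [9] add the constraint $c(S)\le B$. Their algorithm GEAR skips nodes that do not fit and finally compares its set with the best single node. They prove the pair $(\alpha,\beta)\approx(0.316,0.5)$, whereas the unbudgeted algorithm attains $(0.393,0.5)$. They also state a similar guarantee for RAP, an implementation based on RR-sets. This leaves open how much of the loss is caused by the budget and how much by the analysis.

One limiting case was recently settled. When costs are negligible compared with influence, GEAR becomes the classical Greedy+Singleton algorithm. Baliga, Xie and Byju [1] found its exact ratio $\alpha^\star$ by a computer-assisted proof. That limit says nothing about $\beta$. In BPM, the spending that crowds out a valuable node is also subtracted from the objective, and the two effects must be analyzed together.

Our contributions are as follows.

- We determine the whole region of pairs $(\alpha,\beta)$ attained by GEAR (Theorem 3.1). The budget caps $\alpha$ at $\alpha^\star$, and below this cap it causes no loss in $\beta$. The proof uses explicit certificates and no computer search.
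- We prove that GEAR keeps the full unbudgeted guarantee against sets with $r=\Gamma(S)/c(S)>1$ exactly when $B/c(S)\ge1+\frac{r-2}{r-1}\ln r$ (Theorem 3.3).
- We prove a tight cubic bound on the number of RR-sets needed by RAP's selection rule. This disproves Theorem 3.3 of the manuscript [9]. We also give a simple repair (Theorem 3.4 and Lemma 3.5).

## 2 Preliminary

### 2.1 Problem Definition

An instance consists of a set $V$ of $n$ nodes, costs $c_v>0$, a budget $B$, and a monotone submodular function $\Gamma$ with $\Gamma(\emptyset)=0$. Write $\mathcal P(S)=\Gamma(S)-c(S)$ and $\Delta(v\mid S)=\Gamma(S\cup\{v\})-\Gamma(S)$. A set is *feasible* if $c(S)\le B$, and $S^*$ is a feasible set of maximum profit. In an *IC instance*, $\Gamma$ is the expected spread under the independent cascade model. In that case $\Gamma(S)\ge|S|$.

**Definition 2.1.** For $\alpha,\beta\ge0$, an algorithm is an *$(\alpha,\beta)$-approximation* if, on every instance, its output $S^o$ satisfies $\mathcal P(S^o)\ge\alpha\Gamma(S)-\beta c(S)$ for every feasible $S$.

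### 2.2 Existing Solutions

Let $\phi(r)=r-1-\ln r$.

• **ROI Greedy** [12] has no budget. It earns at least $\phi(r)c(S)$ for every $S$ with $r=\Gamma(S)/c(S)\ge1$. Conversely, for any $\beta\ge0$ and $\epsilon>0$, no polynomial-time value-oracle algorithm is a $(1-e^{-\beta}+\epsilon,\beta)$-approximation, even without a budget [2, Theorem 1.1].

• **GEAR** [9] starts from $S^+=\emptyset$ and considers only nodes of cost at most $B$. It repeatedly examines the unexamined node $u$ maximizing the *ratio* $\Delta(u\mid S^+)/c_u$. If this ratio is at most 1, the loop stops. Otherwise $u$ is added if it fits the budget and rejected if it does not. The output $S^o$ is the more profitable of $S^+$ and the best feasible singleton.

• **Greedy+Singleton** is the analogous algorithm for maximizing $\Gamma$ alone. Its ratio is the following constant [1]. Let $\xi\approx1.09099$ be the root in $(1,\frac32)$ of $2\xi+e^{1/2-\xi}=2+2/e$, and set
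$$\alpha^\star=\frac1{1+2e^{\xi-3/2}}\in(0.42943,\,0.42945).$$
We also put $\beta^\star=-\ln(1-\alpha^\star)\in(0.5611,\,0.5612)$.

We use one property of $\alpha^\star$, whose derivation follows [1, Section 3]. For $0<w<\frac12$, let
$$\lambda(w)=e^{-w}\Big(\frac{\alpha^\star}{w}\Big)^{2w}\Big(\frac{1-2\alpha^\star}{1-2w}\Big)^{1-2w}.$$

**Lemma 2.2.** *We have $2w\lambda(w)\le1-\alpha^\star$, with equality at $w^\star=1/(2\xi)\approx0.4583$.*

*Proof.* Put $K=\frac{w(1-2\alpha^\star)}{\alpha^\star(1-2w)}$ and $\Theta=-w+(1-2w)\ln K$. Then $2w\lambda(w)=2\alpha^\star e^{\Theta}$, and $\Theta'=1/w-1-2\ln K$ is decreasing. At $w^\star$, the equation for $\xi$ gives $K=e^{\xi-1/2}$. Hence $\Theta'=0$ and $\Theta=\xi-\frac32$ there. Finally, $2\alpha^\star e^{\xi-3/2}=1-\alpha^\star$. ∎

### 2.3 Reverse Reachable Set

A random RR-set consists of the nodes that reach a uniformly random node in a random live-edge graph. It meets $S$ with probability $\Gamma(S)/n$ [3]. Given $\omega$ independent RR-sets, the unbiased estimator $\hat\Gamma(S)$ is $n/\omega$ times the number of them that meet $S$.

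## 3 Exact Guarantees for BPM

### 3.1 GEAR Algorithm

In this subsection GEAR has exact access to $\Gamma$.

**Theorem 3.1.** *GEAR is an $(\alpha,\beta)$-approximation if and only if*
$$\alpha\le\min\{\alpha^\star,\;1-e^{-\beta}\}.$$

Since $\kappa(1-1/e)\le1-e^{-\kappa}$ for $0\le\kappa\le1$, we obtain the best constant in the bound of [9].

**Corollary 3.2.** *The largest $\kappa$ for which GEAR is a $(\kappa(1-\frac1e),\kappa)$-approximation is $\alpha^\star/(1-1/e)=0.6793\ldots$.*

The next theorem describes when the budget leaves the guarantee of ROI Greedy intact.

**Theorem 3.3.** *Let $r>1$ and $b\ge1$. GEAR satisfies $\mathcal P(S^o)\ge\phi(r)c(S)$ for all instances and sets $S$ with $\Gamma(S)=r\,c(S)$ and $B=b\,c(S)$ if and only if*
$$b\ge1+\frac{r-2}{r-1}\ln r. \tag{1}$$
*In particular, it does so for every $b\ge1$ if and only if $r\le2$.*

For example, at $r=2$ the guaranteed profit rises from about $0.132\,c(S)$ in [9] to about $0.307\,c(S)$.

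Both theorems hold under arbitrary tie-breaking. Their counterexamples are IC instances with all edge probabilities equal to 1, in which $S$ is the unique optimum. Hence comparing only with $S^*$ allows no better guarantee for GEAR.

**Remark.** By [2], the coefficient $1-e^{-\beta}$ attained by GEAR for $\beta\le\beta^\star$ is optimal among polynomial-time value-oracle algorithms. Also, multiplying $\Gamma$ by a factor tending to infinity in Theorem 3.1 gives the main theorem of [1] without its branch-and-bound computation.

### 3.2 RAP Algorithm

RAP [9] repeatedly doubles a collection of RR-sets. In each round it obtains a *candidate* by running GEAR on $\hat\Gamma$. It returns the current candidate when a verification test succeeds or the collection exceeds a size cap. The following lower bound applies regardless of the test.

**Theorem 3.4.** *Let $N(n)=o(n^3)$. There are $n$-node IC instances with $\Gamma(S^*)=1$ and $c(S^*)=1/n$ on which, with probability $1-o(1)$, every candidate computed from at most $N(n)$ RR-sets has profit at most 0.*

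Fix $\epsilon\in(0,1)$ and let $2^{-n}\le\delta\le\frac12$. RAP's cap is then $O((1+\epsilon_1)n^2)$. Its verification parameter $\epsilon_1$ simplifies to $4/(3+\sqrt{1+8y})$ for some $y\ge0$, so $\epsilon_1\le1$. Theorem 3.4 therefore applies, and RAP earns at most 0 with probability $1-o(1)$. However, [9, Theorem 3.3] promises $\frac12\big((1-\frac1e)(1-\epsilon)-\frac1n\big)>0$ with probability $1-\delta$.

Case 2 of that proof bounds the estimation error of every set by a multiple of $\epsilon\Gamma(S^*)$. This step fails because a feasible set can have far more influence than $S^*$. Our instances have many nearly break-even nodes, and they do not contradict the experiments in [9].

The exponent 3 is tight for this selection rule, and a small change avoids it.

**Lemma 3.5.** *Consider an IC instance. Let $\alpha\le\min\{\alpha^\star,1-e^{-\beta}\}$ and $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all nonempty feasible $S$.*

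*(i) If $\omega\ge n^2(n\ln2+\ln\frac2\delta)/(2\epsilon^2)$, then GEAR run on $\hat\Gamma$ earns at least $(\alpha-2\epsilon)\Gamma(S)-\beta c(S)$.*

*(ii) If $\omega\ge3n\ln(4n/\delta)/\epsilon^2$, then GEAR run on $\hat\Gamma/(1+\epsilon)$ earns at least $(1-2\epsilon)\alpha\Gamma(S)-\beta c(S)$.*

### 3.3 Theoretical Analysis

We prove the positive statements here and the negative ones in Section 4.

Fix a nonempty feasible set $S$. Scale $\Gamma$, $c$ and $B$ so that $c(S)=1\le B$. Write $r=\Gamma(S)$ and $P=\mathcal P(S^o)\ge0$.

**The greedy curve.** Let $\emptyset=S_0\subset\dots\subset S_m=S^+$ be the successive greedy sets. For $c(S_j)\le t<c(S_{j+1})$, let $A(t)=S_j$, and let $\rho(t)$ be the ratio of the next node added. For $t\ge c(S^+)$, let $A(t)=S^+$ and $\rho(t)=1$. By submodularity, $\rho$ is non-increasing. With $g(t)=\int_0^t\rho$, we have
$$\Gamma(A(t))\le g(t)\le P+t. \tag{2}$$
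A node with $c_v\le B-t$ still fits with $A(t)$, so it has not been rejected. Therefore
$$\Delta(v\mid A(t))\le c_v\,\rho(t)\qquad\text{whenever }t\le B-c_v. \tag{3}$$

Partition $S$ into nonempty blocks $O_1,O_2,\dots$, and let $O_{<i}$ be the union of the blocks before $O_i$. Each block has

- a *cost* $c_i=c(O_i)$;
- a *value* $\gamma_i=\Gamma(O_{<i}\cup O_i)-\Gamma(O_{<i})$;
- a *deadline* $d_i=B-\max_{v\in O_i}c_v$.

The costs sum to 1 and the values sum to $r$. If $O_i$ is a single node, GEAR's final comparison gives
$$\gamma_i\le P+c_i. \tag{4}$$

Let $\gamma_i(t)$ be the marginal value of $O_i$ with respect to $A(t)\cup O_{<i}$. It is non-increasing in $t$ and at most $\gamma_i$. By (3), it is also at most $c_i\rho(\min\{t,d_i\})$. Telescoping gives
$$\sum_i(\gamma_i-\gamma_i(t))=\Gamma(S)-\Gamma(S\cup A(t))+\Gamma(A(t))\le g(t).$$
Hence, for every set $I$ of blocks and every $t\ge0$,
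$$\sum_{i\in I}\gamma_i\le g(t)+\sum_{i\in I}c_i\,\rho(\min\{t,d_i\}). \tag{5}$$

Our main tool combines these inequalities using two numbers per block. Write $\ln^+x=\max\{0,\ln x\}$.

**Lemma 3.6 (Certificates).** *Choose $x_i,p_i\in(0,1]$ for each block. For $0<y\le1$, define*
$$\tau(y)=\sum_ic_i\left[\ln^+\frac{\min\{y,p_i\}}{x_i}+\mathbf 1[p_i\le y]\,\frac{1-\max\{x_i,p_i\}}{p_i}\right],$$
*and let $T=\tau(1)$. Call the choice valid if $\tau(p_i)\le d_i$ for all $i$. Every valid choice satisfies*
$$r-P\le T+\sum_ix_i\gamma_i. \tag{6}$$

*Proof.* Apply (5) with $t=\tau(y)$ and $I=\{i:x_i\le y\}$. Validity gives $\min\{\tau(y),d_i\}\ge\tau(\min\{y,p_i\})$. Integrating over $y\in(0,1]$, we get
$$\sum_i(1-x_i)\gamma_i\le\int_0^1g(\tau(y))\,dy+\sum_ic_i\int_{x_i}^1\rho\big(\tau(\min\{y,p_i\})\big)\,dy. \tag{7}$$
The function $\tau$ is non-decreasing and right-continuous. For $0<t\le T$, let $\pi(t)=\min\{y:\tau(y)\ge t\}$. By Fubini's theorem, the first integral in (7) equals $\int_0^T(1-\pi(t))\rho(t)\,dt$.

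Push the measure $c_i\,dy$ on $[x_i,1]$ forward under $y\mapsto\min\{y,p_i\}$, and sum over $i$. By the definition of $\tau$, the resulting measure is $s\,d\tau(s)$. So the last term of (7) equals
$$\int s\,\rho(\tau(s))\,d\tau(s)=\int_0^T\pi(t)\,\rho\big(\tau(\pi(t))\big)\,dt\le\int_0^T\pi(t)\rho(t)\,dt,$$
where we used $\tau(\pi(t))\ge t$. The right side of (7) is thus at most $g(T)\le P+T$. ∎

We also use Hoeffding's lemma [11] for a Bernoulli variable. For $q\in[0,1]$ and real $s,x$, it gives
$$qe^{s(1-x)}+(1-q)e^{-sx}\le\exp\big(s^2/8-s(x-q)\big). \tag{8}$$

**Proof of Theorem 3.3 (sufficiency).** Put $L=\ln r$ and
$$w_0=\frac{\phi(r)}{r-1}=1-\frac{L}{r-1}>0.$$
Condition (1) says that $B\ge L+w_0$. Suppose that $P<\phi(r)$. Then $|S|\ge2$, since a singleton $S$ would give $P\ge r-1$.

Let $O_1$ consist of the costliest node of $S$, and let $O_2$ be the rest. Put $z=1-c_1$ and $a=L-d_1$. If $a\le0$, the valid choice $x_i=1/r$, $p_i=1$ gives $P\ge\phi(r)$. So we may assume that $0<a\le c_1-w_0<1$.

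Let $q=\gamma_1/r$. We claim that $c_1-q\ge a/2$. By (4),
$$c_1-q\ge\frac{r-1}{r}(c_1-w_0),$$
which proves the claim for $r\ge2$. For $r<2$, note that $B\ge1$ gives $c_1\ge1-L+a$, and that $a\le L$. Thus
$$(r-1)(c_1-w_0)\ge(r-1)a+(2-r)L\ge a,$$
and the claim follows again.

Set $s=\min\{2a,1\}$ and choose
$$x_1=e^{-d_1+zs},\qquad x_2=e^{-d_1-c_1s},\qquad p_1=p_2=1.$$
We have $x_1\le1$ because $d_1\ge z$. Also $T=d_1\le d_2$, so the choice is valid. By (6) and (8),
$$r-P\le d_1+\exp(a-sa/2+s^2/8).$$
For $a\le\frac12$, the exponent is $a-a^2/2\le\ln(1+a)$. For $\frac12\le a\le1$, it is $a/2+1/8$. This is at most $\ln(1+a)$ at both endpoints, and hence throughout by concavity. Therefore $r-P\le d_1+1+a=1+L$, a contradiction. ∎

**Proof of Theorem 3.1 (sufficiency).** We must show that $P\ge\alpha r+\ln(1-\alpha)$ for $0\le\alpha\le\alpha^\star$. For $r\le1$, the right side is non-positive. For $1<r\le2$, it is at most $\phi(r)$, and Theorem 3.3 applies. For $r>2$, it increases with $\alpha$. It therefore suffices to treat $\alpha=\alpha^\star$ and $\beta=\beta^\star$.

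Suppose that $P<\alpha r-\beta$. Call a node of $S$ *large* if it costs more than $1-\beta$. Since $1-\beta>\frac13$, there are $k\le2$ large nodes. Make each of them a block. Put the other nodes into a last block $Z$, which has cost $z$ and deadline $d_Z\ge\beta$. This block is nonempty, since otherwise (4) gives $P\ge(r-1)/2\ge\alpha r-\beta$.

We always choose $p_Z=1$ and $x_i\ge x_Z$. Substituting (4) and $P<\alpha r-\beta$ into (6) yields $Fr+H>0$, where
$$F=x_Z+\alpha\sum_{i\le k}(x_i-x_Z)-(1-\alpha),\qquad H=T-\beta+\sum_{i\le k}(x_i-x_Z)(c_i-\beta).$$
We reach a contradiction by giving a valid choice with $F\le0$ and $H\le0$.

**Case 1: no large node.** Take $x_Z=e^{-\beta}$. Then $T=\beta$ and $F=H=0$.

**Case 2: one large node.** Now $z=1-c_1<\beta$ and $F=\alpha x_1+(1-\alpha)(x_Z-1)$. A choice is valid if $\tau(p_1)\le z$ and $T\le\beta$.

*Case 2.1: $z\le0.355$.* Take $x_1=1$ and $x_Z=p_1=e^{-1.4}\in(0.2465,0.2466)$. Then $\tau(p_1)=0$ and $T=1.4z<\beta$. Moreover,
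$$F<-0.1411+0.57057\cdot0.2466<0.$$
The quantity $H$ increases with $z$, so
$$H<0.497-0.5611+0.7535\cdot0.0839<0.$$

*Case 2.2: $0.355\le z\le0.44$.* Take
$$x_Z=1/e,\qquad x_1=\frac{(1-\alpha)(1-1/e)}{\alpha}\in(0.8398,\,0.8399),$$
so that $F=0$. Let $\ell=\ell(z)\in(0,1)$ solve
$$\ell e^{-\ell}=(1-x_1)\frac{1-z}{z},$$
and put $p_1=e^{-\ell}$. The right side of this equation lies in $(0.2,0.2911)$. Hence $\ell$ exists and exceeds $0.2$, which gives $x_Z<p_1<x_1$. Consequently,
$$\tau(p_1)=z(1-\ell)+(1-z)(1-x_1)e^{\ell}=z,\qquad T=z+z\ell(z).$$

The inverse of $\ell\mapsto\ell e^{-\ell}$ on $[0,1]$ is convex. The function $z\ell(z)$ is its perspective, evaluated along a line, and so is convex too. Thus $T$ and $H$ are convex in $z$, and it suffices to check the endpoints.

- At $z=0.355$, the bound $0.465e^{-0.465}>0.292$ gives $\ell<0.465$. So $T<0.5201$ and $H<0.5201-0.5611+0.4721\cdot0.0839<0$.
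- At $z=0.44$, the right side is below $0.204$, while $0.27e^{-0.27}>0.206$. So $T<0.5588<\beta$. Since $c_1=0.56<\beta$, we get $H<0$.

*Case 2.3: $0.44\le z<\beta$.* Put $a=\beta-z<0.1212$ and $\ell=a/z<0.276$. Let
$$\eta=c_1(e^\ell-1-\ell)\le\frac{0.56\,e^{0.276}}{2\cdot0.44^2}\,a^2\le2a^2.$$
Take
$$x_1=e^{-\beta+\eta+4az},\qquad x_Z=e^{-\beta+\eta-4ac_1},\qquad p_1=e^{-\ell}.$$
The product $az$ decreases with $z$ on this range, so $\eta+4az+\ell<0.03+0.214+0.276<\beta$. Hence $x_Z<x_1<p_1$. Direct substitution gives $T=\beta$ and $\tau(p_1)=\beta-z\ell=z$.

Since $c_1<\beta$, we have $H\le0$. Since $1-\beta>\alpha$, we have $c_1-\alpha\ge a$. Applying (8) with $s=4a$ gives
$$\alpha x_1+(1-\alpha)x_Z\le e^{-\beta+\eta-2a^2}\le1-\alpha,$$
so $F\le0$.

**Case 3: two large nodes.** Write $c_1=w+\sigma$ and $c_2=w-\sigma$ with $\sigma\ge0$, and let $W=2w=1-z$. From $c_2>1-\beta$ we get
$$0.4388<w<\tfrac12,\qquad \sigma<0.0612,\qquad c_1<c_1/W<0.5612.$$
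Put $u=3\sigma<0.184$, so that $e^u-1\le1.1u$. Take
$$x_1=x_2=\frac{(1-\alpha)w}{\alpha},\qquad x_Z=\frac{(1-\alpha)z}{1-2\alpha},\qquad p_1=We^{-u},\qquad p_2=W.$$
Then $F=0$ and $x_1<0.67W<p_1$. Also,
$$x_1-x_Z=\frac{(1-\alpha)(w-\alpha)}{\alpha(1-2\alpha)}>9.4\,(w-\alpha)>0.$$

By Lemma 2.2, summing over all three blocks gives
$$\sum_ic_i\ln\frac y{x_i}=w+\ln\frac{y\,\lambda(w)}{1-\alpha}\le w+\ln\frac yW.$$
It follows that
$$\tau(p_2)\le1-w+c_1\Big(\frac{e^u-1}{W}-u\Big)\le1-w+0.5612\cdot0.254\cdot3\sigma\le1-c_2.$$
If $\sigma=0$, this also verifies the deadline of block 1. If $\sigma>0$, then $p_1<p_2$, and
$$\tau(p_1)\le w-u+\frac{c_1}{W}(z+e^u-1)\le1-w-(1-1.1\cdot0.5612)\,3\sigma\le1-c_1.$$
Finally, $z<0.1224$ gives
$$T=\tau(p_2)+z\ln(1/W)<\beta+0.016<1-z\le d_Z.$$
So the choice is valid.

The concave function $(w-\alpha)(\beta-w)$ exceeds $0.0011$ at both $w=0.4388$ and $w=\frac12$. Therefore
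$$H<0.016-18.8\,(w-\alpha)(\beta-w)<0.$$
This covers all cases. ∎

**Remark.** The cap $\alpha^\star$ comes from GEAR's final comparison. Suppose that, following Greedy+Max [18], we also compare with every feasible set $S_j\cup\{v\}$. Let the costliest node of $S$ cost $1-z$, and assume $z>0$, since the singleton case is immediate. Then (3) gives $r\le P+t+1-z+z\rho(t)$ for $t\le z$. Averaging over $t$ gives $r\le2P+1+z/2$. Use this when $z<\ln2$, and otherwise use Lemma 3.6 with one block, $x=\frac12$ and $p=1$. In both cases $P\ge r/2-\ln2$, so the modified algorithm is a $(\frac12,\ln2)$-approximation.

**Proof of Lemma 3.5.** Both parts are standard union bounds, and both estimators are monotone submodular.

For (i), Hoeffding's inequality gives $|\hat\Gamma-\Gamma|\le\epsilon$ on all $2^n$ sets with probability at least $1-\delta$. Apply Theorem 3.1 to $\hat\Gamma$. The total error is at most $2\epsilon\le2\epsilon\Gamma(S)$.

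For (ii), a set of size $j$ has influence at least $j$. By the Chernoff bound, its relative error exceeds $\epsilon$ with probability at most $2e^{-\epsilon^2\omega j/(3n)}\le2(\delta/(4n))^j$. These probabilities sum to at most $\delta$ over all nonempty sets. Outside this event, $(1-2\epsilon)\Gamma\le\hat\Gamma/(1+\epsilon)\le\Gamma$ on all sets, and Theorem 3.1 applies. ∎

## 4 Hard Instances

### 4.1 Targets and Fillers

We adapt the construction of Kulik, Schwartz and Shachnai [13], using the tie-free rectangle picture of [1].

A *target* $i$ costs $c_i$ and covers its own rectangle of width $c_i$ and height $h_i$, where $\sum_ic_i=1$. The value of a set is the area it covers. Let $S$ be the set of targets.

Give each target a *floor* $\lambda_i\in[0,h_i)$ with $\lambda_i\ne1$. Partition $[\lambda_i,h_i]$ into finitely many intervals $[y,y']$, each with $y'\ge1$. For each interval, a *filler* covers the corresponding horizontal strip and costs $c_i(y'-y)/((1+\eta)y')$, where $\eta>0$.

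**Lemma 4.1.** *Let $B\ge1$, and suppose that:*

*(i) all fillers together cost less than $B$;*

*(ii) whenever $\lambda_i>1$, the fillers of all targets with $y'\ge\lambda_i$ together cost more than $B-c_i$;*

*(iii) the fillers of each target $i$ together cost more than $c_i(1-\lambda_i)$.*

*Then $S^+$ is the set of all fillers, and $S$ is the unique optimum.*

*Proof.* As long as no target has been added, each remaining filler has ratio $(1+\eta)y'>1$, and it fits by (i). A target has a smaller ratio than its highest remaining filler. So target $i$ can be examined only after all its own fillers have been added. Its ratio is then $\lambda_i$, so every filler with $y'\ge\lambda_i$ has been added as well. If $\lambda_i>1$, the target is rejected by (ii). If $\lambda_i<1$, all fillers have been added and the loop stops.

Profit is additive across rectangles. Within one rectangle, adding fillers to the target only adds cost. Without the target, it is best to take all fillers, and by (iii) this earns less than the target alone. ∎

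**Fine partitions.** Let the mesh and $\eta$ tend to 0. For $\lambda\ge1$, the fillers of $[\lambda,h_i]$ then have total cost tending to $c_i\ln(h_i/\lambda)$ and total profit tending to $c_i(\phi(h_i)-\phi(\lambda))$. By *floor $1^-$* we mean a fine partition of $[1,h_i]$ together with one vanishingly thin strip below height 1. Partitions are fine unless stated otherwise. Condition (iii) holds for floors above 1, and for floor $1^-$ when $h_i>1$.

**Conversion to IC instances.** Replace each strip, and each region below a floor, by $\lfloor M\cdot\text{area}\rfloor$ leaves. Give each leaf an incoming edge of probability 1 from every node that covers it. Multiply all costs and the budget by the factor $M(1+o(1))$ that preserves $\Gamma(S)/c(S)$ exactly. Price the leaves above the budget. As $M\to\infty$, influence divided by $M$ tends to area. All comparisons used in Lemma 4.1 are strict, so its conclusions hold for large $M$.

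### 4.2 Instances for GEAR

**Proof of Theorem 3.3 (necessity).** Let $1\le B=b<L+w_0$, with $L=\ln r$ and $w_0=\phi(r)/(r-1)$. All targets have height $r$ and cost less than $w_0$. Each target alone therefore earns less than $\phi(r)$. A single filler earns no more than $S^+$, so it remains to make $S^+$ earn less than $\phi(r)$.

*Case 1: $b\le L$.* Take $k$ targets of cost $1/k<w_0$. Give them the common floor $\lambda\in(1,r)$ defined by $\ln(r/\lambda)=b-\frac1{2k}$. The total filler cost tends to $b-\frac1{2k}$, so (i) and (ii) hold. The profit of $S^+$ tends to $\phi(r)-\phi(\lambda)<\phi(r)$.

*Case 2: $b>L$.* Choose $w\in(b-L,w_0)$, and then $\lambda\in(1,r)$ with $\ln(r/\lambda)>b-w$. One target has cost $w$ and floor $\lambda$. The others have cost at most $w$ and floor $1^-$.

The total filler cost tends to $L-w\ln\lambda<b$. The cost of the fillers with $y'\ge\lambda$ tends to $\ln(r/\lambda)>b-w$. Lemma 4.1 applies, and the profit of $S^+$ tends to $\phi(r)-w\phi(\lambda)<\phi(r)$. ∎

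**Proof of Theorem 3.1 (necessity).** Let $B=1$.

*Case 1: $\alpha>\alpha^\star$.* We use the extremal family of [1, 13]. Let $w=w^\star$ and $z=1-2w$, and fix $0<\epsilon<\min\{w,\alpha-\alpha^\star\}$. For large $r$, put $\lambda=r\lambda(w)e^{-\epsilon}>1$.

Two targets have cost $w$, height $r\alpha^\star/w$ and floor $\lambda$. A third has cost $z$, height $r(1-2\alpha^\star)/z$ and floor 0. Its partition is fine above $\lambda$ and has the single interval $[0,\lambda]$ below. All heights exceed $\lambda$, by Lemma 2.2 and $\frac13<\alpha^\star<w$.

By the definition of $\lambda(w)$, the total filler cost tends to $w+\epsilon+z=1-w+\epsilon$. This gives (i) and (ii). The fillers of the third target cost more than $z$ in the limit, which gives (iii). By Lemma 2.2,
$$\Gamma(S^+)=r-2w\lambda=r\big(1-(1-\alpha^\star)e^{-\epsilon}\big)\le(\alpha^\star+\epsilon)r.$$
Every target has value at most $\alpha^\star r$. Hence $P\le(\alpha^\star+\epsilon)r<\alpha r-\beta$ for large $r$.

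*Case 2: $1-e^{-\beta}<\alpha\le\alpha^\star$.* Let $r=1/(1-\alpha)\in(1,2)$. Take equal targets of cost below $w_0$, height $r$ and floor $1^-$. The total filler cost tends to $\ln r<1$, so Lemma 4.1 applies. Then $P$ tends to $\phi(r)=\alpha r-\ln r<\alpha r-\beta$. ∎

### 4.3 Instances for RAP

**Proof of Theorem 3.4.** Choose $K=K(n)\to\infty$ with $K\le\ln n$ and $K^4N/n^3\to0$. The graph has $n$ isolated nodes. One node $o$ costs $1/n$. Every other node costs $1+\theta$, where $\theta=K^2/n$. The budget is $2n$, which never binds for large $n$. Clearly $S^*=\{o\}$.

An RR-set is a uniformly random singleton. Let $X_v$ count the copies of $\{v\}$ among $\omega$ RR-sets, and put $\mu=\omega/n$. The estimator is modular, so $S^+=\{v:X_v>\mu c_v\}$. If this set has at least two nodes, it is the candidate.

*Case 1: rounds with $\omega\le n/K$.* With probability at least $1-1/K$, none of the first $\lfloor n/K\rfloor$ RR-sets is $\{o\}$. Then none of these candidates contains $o$, and all have profit at most 0.

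*Case 2: rounds with $n/K<\omega\le N$.* For $v\ne o$, let $q=\Pr[X_v>\mu(1+\theta)]$. We claim that $q\ge1/(2K)$ for large $n$, uniformly in $\omega$.

If $\mu<\frac12$, then $q=\Pr[X_v\ge1]\ge1-e^{-\mu}\ge\mu/2\ge1/(2K)$.

If $\mu\ge\frac12$, then $\theta\mu=K^2\sqrt{\omega/n^3}\,\sqrt\mu\le\sqrt\mu$, so $q\ge\Pr[X_v>\mu+\sqrt\mu]$. This probability is bounded away from 0. Indeed, every sequence of such binomials with $n\to\infty$ has a subsequence on which $\mu$ converges or tends to infinity. The Poisson or the normal limit theorem, respectively, gives a positive lower limit on that subsequence. This proves the claim.

Let $Y=|S^+\setminus\{o\}|$, so that $\mathbb EY\ge(n-1)/(2K)$. Multinomial counts are negatively associated [4], so the events $\{v\in S^+\}$ are pairwise non-positively correlated. Thus $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives
$$\Pr\Big[Y<\frac{n-1}{4K}\Big]\le\frac{8K}{n-1}.$$
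There are $O(\log n)$ rounds. With probability $1-o(1)$, every candidate in Case 2 therefore has profit at most
$$1-\theta\,\frac{n-1}{4K}=1-\frac{K(n-1)}{4n}<0. \qquad ∎$$

## 5 Additional Related Works

Guarantees with separate coefficients for a submodular and a linear term were developed by Sviridenko, Vondrák and Ward [15], Feldman [6], and Harshaw et al. [10]. Feige et al. [5] gave an earlier parameterized analysis of ratio greedy for revenue minus cost. Budgeted profit is also studied by Gong et al. [8]. Perrault et al. [14] obtain the pair $(1-1/e,1)$ under a budget, up to an additive error, by enumerating triples of nodes and a grid of budgets. Their algorithm exceeds the cap $\alpha^\star$, at the price of many greedy runs.

The analysis of Greedy+Singleton goes back to Wolsey [17]. Its guarantee was raised to $0.405$ in [16] and to $0.427$ in [7]. It was bounded above by $0.42945$ in [13] and determined in [1]. Inequality (5) combines two ideas from this line of work: splitting the benchmark into blocks [13], and bounding a missed node by the greedy ratio at the moment it stops fitting [1]. The constant $\alpha^\star$ and its extremal family are due to these works. What we add is the certificates, the exact cost coefficient, the budget threshold with its matching instances, and the RR-set lower bound.

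## 6 Conclusion

We determined every pair $(\alpha,\beta)$ that GEAR attains, and the exact budget at which it keeps the unbudgeted guarantee. The unbiased RR-set estimator needs cubically many samples to preserve these guarantees approximately, whereas a discounted estimator needs nearly linearly many. When (1) fails, we have shown that the worst-case profit is below $\phi(r)c(S)$. Its exact value as a function of $r$ and $b$ remains open.
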